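# The Worst Case of Constraint Generation with Rank Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeng, Wang and He (2022) optimize a decision against the worst rank in a likelihood ball by constraint generation, and they bound the number of iterations by the size of the ball, which is at most $n!$. We show that this bound is nearly tight. There are instances of polynomial encoding length, with a linear payoff and a suitably chosen radius, on which each of the first $(n!)^{1-o(1)}$ decisions earns at most a $2^{-n}$ fraction of the optimal robust value, however ties are broken. In contrast, the largest uncertainty set is much easier. When all $n!$ ranks are allowed, every convex problem with a compact feasible set and a payoff affine in the ranked values needs at most $n\,22^n$ violated constraints. This bound does not depend on accuracy or conditioning, and it is tight up to the base of the exponential.

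**Keywords:** robust optimization, rank aggregation, constraint generation, iteration complexity, permutahedron.

## 1 Introduction

Suppose that the value of each of $n$ candidates depends on its position in an unknown rank $\pi$. A decision maker who has narrowed $\pi$ down to a set $U$ can solve

$$\max_{\boldsymbol x\in\mathcal G}\ \min_{\pi\in U}\ h(\pi(\boldsymbol v),\boldsymbol x), \tag{1}$$

where $\pi(\boldsymbol v)=(v_{\pi(1)},\dots,v_{\pi(n)})$. Zeng, Wang and He (2022), hereafter ZWH, take $U$ to be a likelihood ball built from pairwise comparisons. Their algorithm alternates between optimizing against the ranks found so far and finding the worst rank for the current decision.

Proposition 3 of ZWH establishes finite convergence, and its proof gives a bound of $|U|$ iterations. Their experiments need only a few iterations, and they suggest stopping early. It is therefore natural to expect a much better guarantee, at least for linear payoffs and approximate solutions. We determine how far the guarantee can be improved.

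Our contributions are the following.

1. We construct likelihood balls on which the algorithm needs $n!\,e^{-O(n\log\log n)}$ iterations to exceed a $2^{-n}$ fraction of the optimum (Theorem 1). The payoff is $\pi(\boldsymbol v)^T\boldsymbol x$, the feasible set has $O(n)$ linear constraints, and the result holds for every execution. We choose the radius and the comparison counts, and all numbers have polynomially many bits.
2. We prove that at most $n\,22^n$ violated constraints are generated when $U=S_n$, for every convex problem with a compact feasible set and a payoff affine in $\pi(\boldsymbol v)$ (Theorem 2).
3. We show that $2^{\Omega(n)}$ iterations can be necessary when $U=S_n$ (Theorem 3).

For linear payoffs, the worst case is thus $(n!)^{1-o(1)}$ over likelihood balls and $2^{\Theta(n)}$ over the set of all ranks. Data that exclude ranks can make the algorithm far slower.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 gives the factorial lower bound. Section 5 treats $U=S_n$. Section 6 relates the results to the models of ZWH, and Section 7 concludes.

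## 2 Related Works

### 2.1 Convergence of Constraint Generation

The algorithm is a form of the cutting-plane method of Kelley (1960). Mutapcic and Boyd (2009) analyze it for robust convex programs by a volume argument, whose bound depends on the accuracy and on Lipschitz constants. Birge and Louveaux (1988) bound the iterations of the related L-shaped method by counting linear pieces, much as ZWH count ranks.

When $U=S_n$ and the payoff is linear, the objective of (1) is an ordered weighted average and has a compact linear formulation (Ogryczak and Śliwiński 2003). It is also the negative of a Lovász extension. The closest work to Theorem 2 is Zhou, Gupta and Udell (2018). Building on Lacoste-Julien and Jaggi (2015), they prove linear convergence of Kelley's method for a Lovász extension plus a smooth, strongly convex function. Their rate depends on the condition number and on the pyramidal width of the base polytope. Our bound is specific to permutahedra and depends on $n$ alone.

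### 2.2 Worst-Case Examples

The classical lower bound for Kelley's method is of order $(2/\sqrt3)^n\log(1/\epsilon)$ (Nesterov 2004, Section 3.3.2). It uses a nonpolyhedral function and unfavorable choices among master solutions. Zhang and Sandholm (2024) give exponential lower bounds for the double oracle algorithm, including bounds for stochastic games that hold under any tie-breaking. De Loera, Haddock and Rademacher (2020) give an exponential example for Wolfe's method. These bounds are singly exponential and do not concern sets of ranks.

Our construction borrows the recursive design of Klee and Minty (1972) and Amenta and Ziegler (1999), in which a slow coordinate repeatedly restarts the faster ones. Two further difficulties arise here. The restart must occur although all old constraints are kept. Moreover, almost all candidates must move through $n^{1-o(1)}$ positions each, although only $n$ positions exist.

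## 3 Problem Formulation

For $i<j$, candidates $i$ and $j$ are compared $W_{ij}$ times, and $i$ wins $Y_{ij}$ times. Following ZWH, let

$$L(\pi)=\sum_{i<j}(2Y_{ij}-W_{ij})\,I[\pi(i)<\pi(j)],\qquad U=\{\pi\in S_n: L(\hat\pi)-L(\pi)\le D\},$$

where $\hat\pi$ maximizes $L$. Write $f(\boldsymbol x)=\min_{\pi\in U}h(\pi(\boldsymbol v),\boldsymbol x)$ and $z^*=\max_{\mathcal G}f$.

**Algorithm 1 (ZWH).** Set $\pi_0=\hat\pi$. For $k=0,1,\dots$, solve two problems.

- *Master problem.* Choose $\boldsymbol x_k\in\mathcal G$ maximizing $\min_{l\le k}h(\pi_l(\boldsymbol v),\boldsymbol x)$, and let $z_k$ be the maximum.
- *Separation problem.* Choose $\pi_{k+1}\in U$ minimizing $h(\pi(\boldsymbol v),\boldsymbol x_k)$.

An *execution* is any sequence of exact solutions to these problems. We always have $f(\boldsymbol x_k)\le z^*\le z_k$. Iteration $k$ is *productive* if $f(\boldsymbol x_k)<z_k$, that is, if it generates a violated constraint. Otherwise it certifies that $\boldsymbol x_k$ is optimal. Our lower bounds concern the quality of the decisions, so they apply to every stopping rule that returns one of them.

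**Example 1.** Take two candidates, $U=S_2$, values $(P+1,1)$ with $P>0$, and amounts $\boldsymbol x=(w,1-w)$ with $0\le w\le1$. The two ranks pay $1+Pw$ and $1+P(1-w)$. Starting from the identity, the algorithm tries $w=1$, then $w=0$, and then the optimum $w=1/2$.

We call this pair the *switch*. In our hard instances the switch accounts for nearly all of the optimal value. The other candidates serve to delay the third step.

## 4 Constructing Hard Uncertainty Sets

Section 4.1 describes an idealized process that behaves like an odometer. Section 4.2 gives conditions under which Algorithm 1 follows it, and Section 4.3 meets these conditions with a likelihood ball. Lemmas 1–3 and Proposition 1 are proved in the Electronic Companion.

### 4.1 A Counting Mechanism

Fix integers $d\ge1$, $M\ge2$, $\Phi\ge1$ and $n\ge d+2$. Set

$$T=2\Phi+4,\quad P=2^{n+2}dT,\quad K=8dP,\quad H=2PK^{M-1},\quad \bar y=TK^M.$$

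There are $d$ *movers*, numbered $1,\dots,d$ and divided into groups of at most $M-1$. Let $F_i\ge2$ be $M$ minus the number of earlier movers in the group of $i$.

We are given a finite family $\mathcal T$ of *patterns*. A pattern $\tau$ assigns a *slot* $\tau_i\in\{1,\dots,M,\infty\}$ to each mover, and the finite slots within a group are distinct. A mover with $\tau_i=\infty$ is *retired*. A finite slot is *free* for $i$ if no earlier mover in its group holds it. Each pattern also has an intercept $\phi(\tau)\in[0,\Phi]$, which is a multiple of $1/K$. We assume the following.

- **(A1)** Some pattern retires every mover.
- **(A2)** If a slot $s<\tau_i$ is free for $i$ in $\tau$, then there is a pattern $\tau'$ with $\phi(\tau')\le\phi(\tau)-1$ such that $\tau'_l=\tau_l$ for $l<i$, $\tau'_i=s$, and $\tau'_l\in\{\tau_l,\infty\}$ for $l>i$.

With the convention $K^{-\infty}=0$, define

$$\ell_\tau(\boldsymbol y)=\phi(\tau)+\sum_{i=1}^dK^{-\tau_i}y_i,\qquad X=\{\boldsymbol y\in[1,\bar y]^d:\ y_{i+1}\ge y_i-H\text{ for } i<d\}.$$

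**The ideal process.** Fix a threshold $R\in[P,2P]$. At each step, take the lexicographically smallest $\boldsymbol y\in X$ that satisfies $\ell_\tau(\boldsymbol y)\ge R$ for all patterns generated so far. Then generate any pattern minimizing $\ell_\tau(\boldsymbol y)$. The process ends when no feasible point remains.

A prefix $(y_1,\dots,y_j)$ *selects* the finite slots $(t_1,\dots,t_j)$ if, for each $i\le j$, the slot $t_i$ is free given $t_1,\dots,t_{i-1}$, and

$$K^{-t_i}y_i\le R/K,\qquad K^{-s}y_i\ge R/2\ \text{ for every free slot } s<t_i.$$

Informally, $t_i$ is the first free slot at which mover $i$ contributes almost nothing.

**Lemma 1.** *Suppose $\boldsymbol y\in X$, $j\ge1$, and $(y_1,\dots,y_j)$ selects $(t_1,\dots,t_j)$. Every minimizer $\tau$ of $\ell_\tau(\boldsymbol y)$ has $\ell_\tau(\boldsymbol y)<\Phi+1$ and $\tau_i=t_i$ for $i\le j$. It retires every mover with $y_i\ge\bar y/2$.*

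A *$j$-stage* is a maximal run of consecutive steps with the same prefix $(y_1,\dots,y_j)$. The whole process is the $0$-stage. A pattern is *$j$-closing* if $\tau_i\in\{M,\infty\}$ for all $i>j$.

**Lemma 2.** *Let $j\ge1$. A $j$-stage whose prefix selects some slots is finite and ends with the first $j$-closing pattern generated in it. At the point $(y_1,\dots,y_j,\bar y,\dots,\bar y)$, this pattern has value below $R/2$, and every earlier pattern has value at least $R$.*

A $j$-stage is *fresh* if its prefix selects slots that are all below $M$ and its first point has $y_i=1$ for every $i>j$. The $0$-stage is fresh. The next lemma says that the later movers restart after every second advance of mover $j+1$.

**Lemma 3.** *Consider a fresh $j$-stage with $j<d$. Let $s_1<\dots<s_F=M$, where $F=F_{j+1}$, be the slots left free for mover $j+1$ by the selected slots.*

*(a) The stage consists of exactly $F$ stages of depth $j+1$. The $q$-th selects $s_q$ for mover $j+1$.*

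*(b) The $q$-th of these is fresh whenever $q$ is odd and $q<F$.*

By induction, the number of fresh $d$-stages is at least

$$J=\prod_{i=1}^d\lfloor F_i/2\rfloor. \tag{2}$$

Hence every run of the ideal process has at least $J$ steps. By Lemma 3(a) with $j=0$ and Lemma 1, every generated pattern has value below $\Phi+1$ at the point where it is generated.

### 4.2 From the Mechanism to the Algorithm

We replace lexicographic minimization by a small linear cost. Set

$$B=(nK^{M+1})^n,\quad Q=B^4,\quad Z=Q^{d+3},\quad \eta=B/Z,\quad c(\boldsymbol y)=\sum_{i=1}^dQ^{-i}y_i.$$

Then $0<c<1$ on $X$, $d\bar y/Z\le\eta$, and $ZK^{-M}\ge3P$. Adding the switch to a pattern gives two functions,

$$\ell^+_\tau(w,\boldsymbol y)=Pw+\ell_\tau(\boldsymbol y),\qquad \ell^-_\tau(w,\boldsymbol y)=P(1-w)+\ell_\tau(\boldsymbol y).$$

Suppose that $\mathcal G$ is the image of $[0,1]\times X$ under an injective affine map, so that we can identify $\boldsymbol x$ with $(w,\boldsymbol y)$. Fix a constant $\kappa\in[1,7]$. A rank *represents* $\ell^\pm_\tau$ if its payoff equals

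$$\kappa+\ell^\pm_\tau(w,\boldsymbol y)-c(\boldsymbol y)+\varepsilon(\boldsymbol y),\qquad\text{where } 0\le\varepsilon\le\eta\text{ on }X.$$

**Proposition 1.** *Suppose that (A1), (A2) and the following conditions hold.*

- **(B1)** *Each $\ell^\pm_\tau$ is represented by a rank in $U$, and every solution of every separation problem represents one of these functions.*
- **(B2)** *The payoff of $\pi_0$ is $Pw+\beta_0+\sum_{i=1}^d\beta_iy_i-c(\boldsymbol y)$, with $\beta_0,\dots,\beta_d\ge0$ and $\beta_1\ge3P$.*

*Then every execution of Algorithm 1 has $f(\boldsymbol x_k)\le2^{-n}z^*$ for $k=0,\dots,J$.*

### 4.3 A Factorial Lower Bound

We call an instance *standard* if:

- $h(\pi(\boldsymbol v),\boldsymbol x)=\pi(\boldsymbol v)^T\boldsymbol x$, with $v_1\ge\dots\ge v_n>0$;
- $\mathcal G\subset\mathbb R_+^n$ is a polytope given by $O(n)$ linear constraints, and $z^*>0$;
- all input numbers are rational, with bit length bounded by a fixed polynomial in $n$.

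**Theorem 1.** *For every sufficiently large $n$, there is a standard instance, with comparison data $Y_{ij}=W_{ij}>0$ and a radius $D$, such that in every execution the first $n!\,e^{-O(n\log\log n)}$ decisions satisfy $f(\boldsymbol x_k)\le2^{-n}z^*$.*

*Proof.* Choose integers $M\ge2$, $r\ge2$, $b\ge1$ and $N$ such that, with $n_0=(r+1)M$,

$$N!\ge b\,n_0!,\qquad n\ge3+N+bn_0. \tag{3}$$

Use the constants above with $d=br(M-1)$ and $\Phi=(N+1)^N$.

*The comparisons.* Divide $\{1,\dots,n\}$ into intervals called *tiers*. Each is both a set of candidates and a set of positions. In order, the tiers are the switch $\{1,2\}$, the *reserve* $\{3\}$, another $n-3-N-bn_0$ singletons, a *meter* of size $N$, and $b$ *working tiers* of size $n_0$. Set $D=2N!-1$ and, for $i<j$,

$$Y_{ij}=W_{ij}=\begin{cases}1,&(i,j)=(1,2),\\ 2\,(i_{\max}-i)!,&i,j\text{ lie in another common tier, with last element }i_{\max},\\ D+1,&i,j\text{ lie in different tiers.}\end{cases}$$

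The unique maximizer $\hat\pi$ is the identity, and $L(\hat\pi)-L(\pi)=\sum_{i<j}W_{ij}I[\pi(i)>\pi(j)]$. Ranks in $U$ therefore map every tier to itself.

Within a tier, the sum $\sum_i(i_{\max}-i)!\,|\{j>i:\pi(j)<\pi(i)\}|$ is the index of the tier's arrangement in lexicographic order, counted from zero (Lehmer 1960). Let $\Psi$ be the sum of these indices over the working tiers. By (3), $\Psi\le N!-1$. The ball $U$ consists exactly of the tier-preserving ranks with

$$\Psi+(\text{index of the meter})\le N!-1. \tag{4}$$

Both orders of the switch are always allowed.

*The values and amounts.* The switch is as in Example 1. Every singleton has value $1$. The reserve receives the amount $1-c(\boldsymbol y)$, and the other singletons receive zero.

Position $s$ of the meter has value $(N+1-s)/(N+1)$, and its $i$-th candidate receives $(N+1)^{N+1-i}$. An arrangement $\sigma$ of the meter contributes

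$$\sum_{i=1}^N(N+1)^{N-i}\,(N+1-\sigma(i)).$$

This is an integer below $\Phi$, written in base $N+1$. It strictly decreases as the index of $\sigma$ increases. A worst-case rank therefore satisfies (4) with equality.

Split each working tier into $r+1$ *shelves* of $M$ consecutive positions, and number all shelves consecutively from $1$. Position $s$ of shelf $\lambda$ has value $Z^{-\lambda}K^{-s}$. The resulting vector $\boldsymbol v$ is positive and nonincreasing.

The first $r(M-1)$ candidates of each working tier are movers, in $r$ consecutive groups of $M-1$. The $q$-th group *owns* the $(r+1-q)$-th shelf of its tier. Number all movers in candidate order. If the group of mover $i$ owns shelf $\lambda$, that mover receives $Z^\lambda y_i$. The remaining candidates receive zero. These amounts define $\mathcal G$ as an injective affine image of $[0,1]\times X$.

Mover $i$ now contributes

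- exactly $K^{-s}y_i$ at position $s$ of its own shelf;
- at most $\bar y/Z$ on a later shelf;
- at least $3Py_i$ on an earlier shelf.

*The patterns.* A pattern is an arrangement of the working tiers with no mover on an earlier shelf. Put $\tau_i=s$ if mover $i$ is at position $s$ of its own shelf, and $\tau_i=\infty$ if it is on a later shelf. Let $\phi(\tau)$ be the contribution of the meter when (4) is tight. It is an integer and strictly increases with $\Psi$.

For a mover in group $q$, the later shelves of its tier contain $qM$ positions, while fewer than $qM$ candidates precede it in the tier. Thus, however an initial segment of a tier's movers is placed, the remaining movers can be retired one at a time. This proves (A1).

For (A2), keep the other tiers and the predecessors of mover $i$ fixed. Move $i$ to the free slot $s$, retire the later movers of its tier, and fill the remaining positions arbitrarily. No predecessor occupies the target position, because $s$ is free and the earlier groups of the tier lie on later shelves. The tier's index decreases, so $\phi$ decreases by at least $1$.

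A rank with a mover on an earlier shelf pays at least $3P$. A rank in $U$ that retires every mover pays at most $P+\Phi+3$. Hence (B1) holds with $\kappa=2$. The identity puts mover $1$ on shelf $1$, whereas it owns shelf $r\ge2$. Hence (B2) holds.

*The count.* Within a group, $F_i$ takes the values $M,M-1,\dots,2$. Therefore

$$J\ge\left(\frac{(M-1)!}{2^{M-1}}\right)^{br}\ge\left(\frac{M-1}{2e}\right)^d. \tag{5}$$

Take $b=r=\lceil\ln n\rceil$, $M=\lfloor(n-4)/(r+1)^2\rfloor$ and $N=n_0+1$. Then (3) holds and $d=n-O(n/\log n)$. By (5), $\ln J\ge n\ln n-O(n\log\log n)$.

The number $K$ has $O(n\log n)$ bits, and $B$, $Z$ and $Z^n$ have polynomially many bits. The instance is thus standard, and Proposition 1 completes the proof. □

The comparison counts in Theorem 1 are large, although their binary encodings are short. Polynomial counts already rule out every singly exponential guarantee.

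**Corollary 1.** *For every constant $C>1$ and all sufficiently large $n$, there is a standard instance with $O_C(n\log n)$ comparisons per pair and a radius $D$ such that, in every execution, the first $C^n$ decisions satisfy $f(\boldsymbol x_k)\le2^{-n}z^*$.*

*Proof.* Fix $r=2$ and an integer $M\ge1+2eC^4$. Take $b=\lfloor n/(2n_0)\rfloor$ and the least $N$ with $N!\ge b\,n_0!$. Then $N=O_C(\log n)$, and every count is at most $2N!\le2Nb\,n_0!=O_C(n\log n)$. For large $n$, condition (3) holds and $d\ge n/4$. Apply (5). □

## 5 Constraint Generation over All Ranks

We now take $U=S_n$. The idea is to divide the ranks into exponentially many classes, so that one member of a class is a sufficient substitute for the others.

Relabel the positions so that $v_1\ge\dots\ge v_n$. Fix a reference rank $\rho$. In the next two lemmas, label the candidates so that $\rho$ is the identity. With $[a]=\{1,\dots,a\}$, define

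$$E_a(\pi)=\{i:\pi(i)\le a\},\qquad \gamma_a=|E_a(\pi)\setminus[a]|.$$

The *checkpoints* of $\pi$ are

$$a_0=n,\qquad a_{j+1}=a_j-\max\{1,\gamma_{a_j}-1\},$$

continued until they reach $0$. The *signature* of $\pi$ relative to $\rho$ is the list of pairs $(a_j,E_{a_j}(\pi))$. It describes $\pi$ finely where $\pi$ is close to $\rho$ and coarsely elsewhere.

**Lemma 4.** *There are at most $22^n$ signatures relative to $\rho$.*

*Proof.* We count displacement vectors, as Braverman and Mossel (2008) do for permutations near the identity, but we measure displacement in checkpoints. Put $\alpha(s)=j$ for $a_{j+1}<s\le a_j$, and let $\delta_i=\alpha(\pi(i))-\alpha(i)$.

Then $|\delta_i|$ is the number of checkpoints $a$ for which exactly one of $i$ and $\pi(i)$ is at most $a$. Each checkpoint $a$ is counted for $2\gamma_a$ candidates. Since $\gamma_{a_j}\le2(a_j-a_{j+1})$ at every positive checkpoint,

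$$\sum_i|\delta_i|=2\sum_j\gamma_{a_j}\le4n.$$

The vector $\boldsymbol\delta$ determines the signature. Indeed, once $a_0,\dots,a_j$ are known, so is $\alpha(i)$ for every $i>a_j$. We can then compute

$$\gamma_{a_j}=|\{i>a_j:\alpha(i)+\delta_i\ge j\}|,$$

which gives $a_{j+1}$. Once all checkpoints are known, $E_{a_j}(\pi)=\{i:\alpha(i)+\delta_i\ge j\}$.

For $0<t<1$, the number of integer vectors with $\|\boldsymbol\delta\|_1\le4n$ is at most

$$t^{-4n}\sum_{\boldsymbol\delta\in\mathbb Z^n}t^{\|\boldsymbol\delta\|_1}=\left(\frac{1+t}{t^4(1-t)}\right)^n.$$

At $t=7/9$, the base is less than $22$. □

**Lemma 5.** *Suppose that $\pi$ and $\sigma$ have the same signature relative to $\rho$. If $\boldsymbol g\in\mathbb R^n$ satisfies $g_i\le g_j$ whenever $\pi(i)<\pi(j)$, then*

$$(\sigma(\boldsymbol v)-\pi(\boldsymbol v))^T\boldsymbol g\le\Big(1-\frac1n\Big)(\rho(\boldsymbol v)-\pi(\boldsymbol v))^T\boldsymbol g.$$

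*Proof.* Both sides are bilinear in $(\boldsymbol v,\boldsymbol g)$ and vanish if either vector is constant. Up to constant vectors, $\boldsymbol v$ is a nonnegative combination of the indicators $\mathbf 1_{[s]}$, and $\boldsymbol g$ is a nonnegative combination of the vectors $-\mathbf 1_{E_r(\pi)}$. It thus suffices to show $\lambda_\sigma\le(1-1/n)\lambda_\rho$ for all $1\le r,s<n$, where

$$\lambda_\sigma=\min\{r,s\}-|E_r(\pi)\cap E_s(\sigma)|,\qquad \lambda_\rho=\min\{r,s\}-|E_r(\pi)\cap[s]|.$$

Note that $0\le\lambda_\rho\le n$. If a checkpoint lies weakly between $r$ and $s$, then $E_r(\pi)$ and $E_s(\sigma)$ are nested, so $\lambda_\sigma=0$.

Otherwise $a_{j+1}<r,s<a_j$ for some $j$. This step has length at least $2$, so $a_{j+1}=a_j-\gamma_{a_j}+1$. Both $E_r(\pi)$ and $E_s(\sigma)$ contain $E_{a_{j+1}}(\pi)$, which has $a_{j+1}$ elements. On the other hand,

$$|E_r(\pi)\cap[s]|\le|E_{a_j}(\pi)\cap[a_j]|=a_j-\gamma_{a_j}=a_{j+1}-1.$$

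Hence $\lambda_\sigma\le\lambda_\rho-1\le(1-1/n)\lambda_\rho$. □

**Theorem 2.** *Let $U=S_n$, and let $\mathcal G$ be nonempty, compact and convex. Suppose that*

$$h(\boldsymbol u,\boldsymbol x)=g_0(\boldsymbol x)+\sum_{i=1}^nu_i\,g_i(\boldsymbol x)$$

*and that $h(\pi(\boldsymbol v),\cdot)$ is continuous and concave for every $\pi$. Then every execution of Algorithm 1 has at most $n\,22^n$ productive iterations.*

*Proof.* The function $\sum_\pi\mu_\pi h(\pi(\boldsymbol v),\boldsymbol x)$ is linear in the probability vector $\mu$, and continuous and concave in $\boldsymbol x$. By the minimax theorem (Sion 1958), there is a $\mu$ for which it is at most $z^*$ throughout $\mathcal G$.

This function depends on $\mu$ only through $\sum_\pi\mu_\pi\pi(\boldsymbol v)$. All vectors $\pi(\boldsymbol v)$ lie in one hyperplane, so by Carathéodory's theorem we may take $\mu$ supported on a set $\mathcal R$ of at most $n$ ranks. For every $\boldsymbol x\in\mathcal G$, some $\rho\in\mathcal R$ therefore has $h(\rho(\boldsymbol v),\boldsymbol x)\le z^*$.

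Consider a productive iteration $k$. By an exchange argument, $v_{\pi_{k+1}(i)}>v_{\pi_{k+1}(j)}$ implies $g_i(\boldsymbol x_k)\le g_j(\boldsymbol x_k)$. Reordering candidates at positions of equal value does not change the generated constraint. We may thus assume that $g_i(\boldsymbol x_k)\le g_j(\boldsymbol x_k)$ whenever $\pi_{k+1}(i)<\pi_{k+1}(j)$.

Choose $\rho\in\mathcal R$ with $h(\rho(\boldsymbol v),\boldsymbol x_k)\le z^*$. Label iteration $k$ by $\rho$ and by the signature of $\pi_{k+1}$ relative to $\rho$. If productive iterations $l<k$ had the same label, Lemma 5 would give

$$z_k\le h(\pi_{l+1}(\boldsymbol v),\boldsymbol x_k)\le\Big(1-\frac1n\Big)z^*+\frac1nf(\boldsymbol x_k)<z_k.$$

The labels are therefore distinct. By Lemma 4, there are at most $n\,22^n$ of them. □

The mechanism of Section 4 shows that an exponential bound is necessary.

**Theorem 3.** *For every $n\ge8$ and every starting rank, there is a standard instance with $U=S_n$ such that, in every execution, the first $2^{\lfloor(n-3)/5\rfloor}$ decisions satisfy $f(\boldsymbol x_k)\le2^{-n}z^*$.*

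*Proof.* Take $d=\lfloor(n-3)/5\rfloor$, $M=4$ and $\Phi=8d$. Each mover forms its own group, so $J=2^d$.

The first tier is the switch. The second has $n-2-5d\in\{1,\dots,5\}$ positions, all of value $1/2$. One of its candidates, the reserve, receives $4-2c(\boldsymbol y)$, and the others receive $2$. Then come $d$ tiers of size five. The $i$-th has

$$\text{values } Z^{-2i}(K^{-1},K^{-2},K^{-3},K^{-4},Z^{-1}),\qquad \text{amounts } Z^{2i}(y_i,2K,2K^2,2K^3,2K^4).$$

From one tier to the next, values strictly decrease and amounts strictly increase. By an exchange argument, a worst-case rank preserves the tiers and keeps the four fixed amounts in each of the last $d$ tiers in increasing order. Let $\tau_i$ be the position of mover $i$ in its tier, with the fifth position written as $\infty$.

Each fifth position contributes at most $\bar y/Z$, which we include in $\varepsilon$. Let $\phi(\tau)$ be the total contribution of the fixed amounts in positions one to four of these tiers. The $s$-th fixed amount of tier $i$ adds $2$ to $\phi$ if $s<\tau_i$, and adds $2/K$ or $0$ otherwise. Thus $\phi(\tau)$ is a multiple of $1/K$ in $[0,8d]$, and lowering any $\tau_i$ lowers it by at least $1$. This gives (A1), (A2) and (B1), with $3\le\kappa\le7$.

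Start from the listed order and exchange mover $1$ with the reserve. The mover then contributes $Z^2y_1/2$. The reserve contributes $4\nu+(1-2\nu)c(\boldsymbol y)-c(\boldsymbol y)$ for some $0<\nu<1/2$. This rank satisfies (B2). Relabel the candidates so that it is the given starting rank, and apply Proposition 1. □

## 6 Applications

**Noisy comparisons.** Unanimous data are not essential to Theorem 1. Let the true rank be the identity, and let each comparison be correct independently with a fixed probability $p>1/2$. Multiply all counts in the construction by an integer $\Lambda\ge2^nn^6(D+1)/(2p-1)^2$.

Each winning margin, divided by $(2p-1)\Lambda$, has mean $W_{ij}$ and variance at most $W_{ij}/((2p-1)^2\Lambda)$. By Chebyshev's inequality, with probability at least $1-2^{-n}$, all these normalized margins are within $n^{-2}$ of their means. Every normalized likelihood gap from the identity is then less than $1/2$ away from its integer value in the construction. The estimator is still the identity, and the radius $(2p-1)\Lambda(D+1/2)$ gives exactly the same set $U$.

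**Advertising revenue.** The advertising payoff of ZWH, $\sum_jb_j\alpha_{\pi(j)}\log(1+10x_j)$ with nonnegative coefficients on a simplex, meets the assumptions of Theorem 2 when $U=S_n$.

That case arises under their own radius formula. With three comparisons per pair and $p_{ij}=0.6$, their equation (28) gives $D>\binom n2$. For any two fixed ranks, $L(\pi)-L(\pi')$ has mean at most $0.6\binom n2$. Hoeffding's inequality and a union bound over $(n!)^2$ pairs show that $U=S_n$ with probability $1-e^{-\Omega(n^2)}$. On that event, an optimal decision is certified within $n\,22^n+1$ iterations.

## 7 Conclusion

The bound of $n!$ iterations for constraint generation over a likelihood ball cannot be replaced by $(n!)^{1-\epsilon}$ for any fixed $\epsilon>0$, even for linear payoffs and very weak approximation. Over the set of all ranks, the worst case is $2^{\Theta(n)}$ for the convex problems of Theorem 2.

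The hard instances use widely separated numerical scales, so they are consistent with fast convergence on well-scaled problems. The factorial example also uses unequal comparison counts and a radius of our choosing. We do not know whether superexponential behavior is possible with one comparison per pair, or what the best base in Theorem 2 is.

## References

Amenta, N. and G. M. Ziegler (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics 223*, 57–90.

Birge, J. R. and F. V. Louveaux (1988). A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research 34*, 384–392.

Braverman, M. and E. Mossel (2008). Noisy sorting without resampling. In *SODA*. arXiv:0707.1051.

De Loera, J. A., J. Haddock, and L. Rademacher (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing 49*(1), 138–169.

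Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics 8*(4), 703–712.

Klee, V. and G. J. Minty (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Lacoste-Julien, S. and M. Jaggi (2015). On the global linear convergence of Frank-Wolfe optimization variants. arXiv:1511.05932.

Lehmer, D. H. (1960). Teaching combinatorial tricks to a computer. *Proceedings of Symposia in Applied Mathematics 10*, 179–193.

Mutapcic, A. and S. Boyd (2009). Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software 24*(3), 381–406.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Ogryczak, W. and T. Śliwiński (2003). On solving linear programs with the ordered weighted averaging objective. *European Journal of Operational Research 148*(1), 80–91.

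Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics 8*(1), 171–176.

Zeng, J., S. Wang, and Q.-C. He (2022). Decision analytics with rank uncertainty. Working paper, Southern University of Science and Technology.

Zhang, B. H. and T. Sandholm (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

Zhou, S., S. Gupta, and M. Udell (2018). Limited memory Kelley's method converges for composite convex and submodular objectives. arXiv:1807.07531.

## A Electronic Companion

### A.1 Proofs

The constants of Section 4.1 satisfy

$$\frac{dR}K\le\frac14,\qquad \Phi+1+dT\le\frac R2,\qquad KT\ge R,\qquad 1+dH\le\frac{\bar y}2.$$

Every $\ell_\tau$ is nondecreasing in each coordinate. The points of the ideal process are lexicographically nondecreasing, since constraints are only added.

**Lemma 1**

*Proof.* Start with the pattern in (A1) and apply (A2) to movers $1,\dots,j$ in turn. This gives a pattern with slots $(t_1,\dots,t_j,\infty,\dots,\infty)$ and value at most $\Phi+dR/K<\Phi+1$. Every minimizer $\tau$ obeys the same bound.

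Suppose $i\le j$ is the first index with $\tau_i\ne t_i$. If $\tau_i<t_i$, then $\tau_i$ is a free slot and mover $i$ contributes at least $R/2>\Phi+1$. If $\tau_i>t_i$, then (A2) with $s=t_i$ lowers the value by at least $1-R/K>0$. Both cases are impossible.

Finally, an unretired mover with $y_i\ge\bar y/2$ would contribute at least $T/2=\Phi+2$. □

**Lemma 2**

*Proof.* Let $\boldsymbol y^+=(y_1,\dots,y_j,\bar y,\dots,\bar y)\in X$. The prefix has a feasible extension exactly when $\boldsymbol y^+$ is feasible, and the stage continues exactly as long as this holds.

Patterns generated before the stage hold at its first point, and hence at $\boldsymbol y^+$. A pattern that is not $j$-closing has value at least $K^{1-M}\bar y=KT\ge R$ at $\boldsymbol y^+$. By Lemma 1, a $j$-closing pattern generated in the stage has value below $\Phi+1+dT\le R/2$ at $\boldsymbol y^+$.

Every pattern generated in the stage is violated at the current point, again by Lemma 1, and so is new. Since $\mathcal T$ is finite, the stage ends. □

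**Lemma 3**

*Proof.* Call the stages of depth $j+1$ *substages*, and write $\boldsymbol y_{\le j}$ for the fixed prefix.

(a) The first substage has $y_{j+1}=1$, which selects $s_1$. Suppose the $q$-th selects $s_q$, and let $\tau$ be its last pattern. By Lemmas 1 and 2, $\tau_{j+1}=s_q$ and $\tau$ is $(j+1)$-closing.

If $q=F$, then $\tau$ is $j$-closing and the $j$-stage ends. For $j\ge1$ this follows from Lemma 2. For $j=0$ it holds because $\ell_\tau\le\Phi+dT<R$ on all of $X$.

If $q<F$, put $a=\ell_\tau(\boldsymbol y_{\le j},0,\bar y,\dots,\bar y)$. Lemma 2 gives $0\le a<R/2$. The number $y'=(R-a)K^{s_q}$ therefore satisfies

$$\frac R2K^{s_q}\le y'\le RK^{s_q}\le H,\qquad \ell_\tau(\boldsymbol y_{\le j},y',\bar y,\dots,\bar y)=R. \tag{6}$$

It exceeds the current $y_{j+1}$, which is at most $RK^{s_q-1}$. By Lemma 2, the point in (6) is feasible. With the prefix $\boldsymbol y_{\le j}$, the pattern $\tau$ excludes every smaller value of coordinate $j+1$. The next substage thus has prefix $(\boldsymbol y_{\le j},y')$, which selects $s_{q+1}$ by (6).

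(b) If $j+1=d$, the claim follows from (a). Assume $j+1<d$. The first substage is fresh. Suppose the $q$-th is fresh and $q+2<F$. Applying (a) to that substage shows that its last pattern $\tau$ has $\tau_{j+2}=M$.

The coefficient of $y_{j+2}$ in $\ell_\tau$ is therefore positive. The equality in (6) forces the next point to have $y_{j+2}=\bar y$. The constraints of $X$ then give $y_i\ge\bar y-dH\ge\bar y/2$ for all $i\ge j+2$. By Lemma 1, the next pattern $\tau'$ retires all these movers. By Lemma 2, it is the only pattern of substage $q+1$.

Let $y''$ be coordinate $j+1$ in substage $q+2$. By (6), applied to $q+1$, we have $\frac R2K^{s_{q+1}}\le y''\le H$. The point $(\boldsymbol y_{\le j},y'',1,\dots,1)$ therefore lies in $X$. It satisfies every pattern generated before substage $q+2$:

- Patterns from before the $j$-stage already hold at $(\boldsymbol y_{\le j},1,\dots,1)$, by freshness.
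- In a pattern from the first $q$ substages, mover $j+1$ alone contributes at least $K^{-s_q}y''\ge KR/2\ge R$.
- The pattern $\tau'$ holds by (6), applied to $q+1$, because it does not involve coordinates after $j+1$.

This point is the lexicographically smallest extension of its prefix. It is thus the first point of substage $q+2$, which is fresh. □

**Proposition 1**

*Proof.* By (B1), any decision with $w=1/2$ has robust value at least $P/2$. Since $2^{-n}P/2=2dT\ge\Phi+9$, it suffices to prove $f(\boldsymbol x_k)\le\Phi+9$ for $k\le J$.

*The first iteration.* By (B2), $\boldsymbol x_0$ has $w=1$. Comparing its $\boldsymbol y$ with $(\bar y,\dots,\bar y)$ gives $\beta_1(\bar y-y_1)<1$. Hence $y_i\ge\bar y-1-dH\ge\bar y/2$ for every $i$.

At this point, $\ell^-_\tau\le\Phi$ if $\tau$ retires every mover. All other functions $\ell^\pm_\tau$ are at least $\Phi+2$. Thus $f(\boldsymbol x_0)\le\Phi+8$, and $\pi_1$ represents

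$$R-Pw,\qquad\text{where } R=P+\phi(\tau)\in[P,2P]$$

for a pattern $\tau$ that retires every mover. The payoff of $\pi_0$ is at least $3P-1$ everywhere, while that of $\pi_1$ is at most $2P+8$. The constraint of $\pi_0$ is redundant from now on.

*The induction.* Let $1\le k\le J$. Suppose that $\pi_2,\dots,\pi_k$ represent $\ell^+_{\tau^1},\dots,\ell^+_{\tau^{k-1}}$, where these patterns form the first $k-1$ steps of an ideal run with threshold $R$. Every ideal run has at least $J$ steps, so its next point $\boldsymbol y^k$ exists. Consider the polytope

$$\Pi=\{(z,w,\boldsymbol y):\ w\in[0,1],\ \boldsymbol y\in X,\ 0\le z\le R-Pw,\ z\le\ell^+_{\tau^l}(w,\boldsymbol y)\text{ for }1\le l<k\}.$$

Its points with $z=R$ are exactly those with $w=0$ and $\boldsymbol y$ feasible for the ideal process. Thus $\boldsymbol p=(R,0,\boldsymbol y^k)$ is the unique lexicographic maximizer of $(z,-y_1,\dots,-y_d)$, and it is a vertex.

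After multiplication by $K^M$, the constraints of $\Pi$ have integer data and coefficients of magnitude at most $K^{M+1}$. By Cramer's rule, the coordinates of each vertex have a common denominator at most $B$. All coordinates in $\Pi$ lie in $[0,B]$.

Take any other vertex, and let $i$ be the first index at which it differs from $\boldsymbol p$ in $(z,y_1,\dots,y_d)$, with $z$ given index $0$. The difference there is at least $B^{-2}$. The objective $z-c(\boldsymbol y)$ is therefore smaller at that vertex than at $\boldsymbol p$ by at least

$$Q^{-i}\left(B^{-2}-2B/Q\right)\ge Q^{-d-1}. \tag{7}$$

For any $(w,\boldsymbol y)$, let $\zeta$ be the largest number with $(\zeta,w,\boldsymbol y)\in\Pi$. The actual master objective equals $\kappa+\zeta-c(\boldsymbol y)$ plus an error in $[0,\eta]$. The point of $\Pi$ associated with $\boldsymbol x_k$ thus has objective within $\eta$ of that of $\boldsymbol p$.

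Write this point as a convex combination of vertices. By (7), the vertices other than $\boldsymbol p$ have total weight at most $\eta Q^{d+1}=B^{-7}$. Hence $\boldsymbol x_k$ is within $B^{-6}$ of $(0,\boldsymbol y^k)$ in each of the coordinates $(w,\boldsymbol y)$.

Every $\ell^\pm_\tau$ changes by at most $(P+d)B^{-6}\le B^{-5}$ between these two points. At $(0,\boldsymbol y^k)$, the values of these functions have a common denominator at most $K^MB\le B^2$. Distinct values therefore differ by at least $B^{-2}>2B^{-5}+\eta$.

By (B1), $\pi_{k+1}$ must represent a function that is minimal at $(0,\boldsymbol y^k)$. Such a function is $\ell^+_{\tau^k}$ for a pattern $\tau^k$ minimizing $\ell_\tau(\boldsymbol y^k)$, which extends the ideal run. Finally,

$$f(\boldsymbol x_k)\le\kappa+\ell_{\tau^k}(\boldsymbol y^k)+B^{-5}+\eta\le\Phi+9.$$

□
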